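# The Cost of Outliers in Transnormal Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study two equally likely classes that become normal, with a common covariance matrix, after unknown increasing transformations of the $d$ predictors. A small known fraction $\epsilon$ of the training sample comes from an arbitrary distribution. With known transformations, the excess misclassification rate can be held to order $\epsilon^2$. With unknown transformations, we show that the minimax rate is $\epsilon^2+b^2\epsilon/\log(1/\epsilon)$, where $b\in[(d-1)^{-1/2},1]$ bounds the standardised discriminant coefficients. We assume that the class separation and the eigenvalues of the correlation matrix are bounded above and below, and that the sample size exceeds $d/\epsilon^2$ by a squared logarithmic factor. The constants do not depend on $d$.

Thus the transformations cost only a constant factor when enough predictors share the signal. In one such example, every rule that is linear in separately estimated transformations still has worst-case excess of order at least $\epsilon/\log(1/\epsilon)$. For fixed, known means and correlations we also find the exact exponent of $\epsilon$.

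*Some key words:* Gaussian copula; Huber contamination; Minimax lower bound; Monotone transformation; Robust classification; Structure coefficient.

## 1. INTRODUCTION

Lin & Jeon (2003) widened normal-theory discriminant analysis by allowing an unknown monotone transformation of each predictor. Their procedure transforms one predictor at a time, using its ranks and a trimmed estimate of the class shift, and then fits a normal-theory rule. They proved that the shift is estimated at the parametric rate and recommended the estimator for its robustness. High-dimensional developments include Han et al. (2013), Zhao & Wegkamp (2014), Mai & Zou (2015) and Cai & Zhang (2021). These also estimate each transformation from its own predictor, and their error bounds assume clean data.

We ask how robust a classifier can be in this model. Outliers need have little effect on the estimated shifts, but they can conceal the tails of the transformations, which the classifier also needs. The model is set out in §2. In §3 we give the best possible accuracy and an example in which transforming one predictor at a time cannot attain it. An optimal procedure is constructed in §4. Examples follow in §5 and a discussion in §6.

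## 2. THE CONTAMINATED SEMIPARAMETRIC MODEL

### 2.1. Notation

Let $X\in R^d$ be the predictor vector and let the label $Y=\pm1$ take each value with probability $1/2$. We assume that there are increasing bijections $g_j:R\to R$ such that $Z=g(X)=(g_1(X_1),\ldots,g_d(X_d))^T$ has distribution $N(Y\mu,Q)$ given $Y$, where $Q$ is a correlation matrix. This is Case 1 of Lin & Jeon (2003), centred between the classes. Write $P$ for the distribution of $(X,Y)$, and put
$$\beta=2Q^{-1}\mu,\qquad \ell=\beta^TZ,\qquad \Delta^2=\beta^TQ\beta,\qquad \rho=2\mu/\Delta .$$
Here $\ell$ is the log odds and $\Delta$ is the Mahalanobis distance between the classes. The structure coefficient $\rho_j$ is the within-class correlation of $Z_j$ and $\ell$.

The density of $Z$ is $e^{-\Delta^2/8}\cosh(\ell/2)$ times the $N(0,Q)$ density. Hence
$$Z\mid \ell=s\ \sim\ N(\rho s/\Delta,\ Q-\rho\rho^T).\tag{1}$$
The misclassification rate of a rule $\psi$ exceeds the Bayes rate by
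$$\mathcal E(\psi)=E\big[\,|\tanh(\ell/2)|\,1\{\psi(X)\ne \operatorname{sign}\ell\}\big].\tag{2}$$

### 2.2. The model

**Definition 1.** A training sample is $\epsilon$-contaminated if it consists of $n$ independent draws from $(1-\epsilon)P+\epsilon G$, where $G$ is any distribution of predictors and label (Huber, 1964). For a set $\Theta$ of pairs $(\mu,Q)$, the minimax excess is
$$\mathcal R(\Theta)=\inf_{\hat\psi}\ \sup_{(\mu,Q)\in\Theta,\ g,\ G}E\,\mathcal E(\hat\psi).$$

The future observation is drawn from $P$. Fix $B\ge2$, and let $\Theta_B$ contain the pairs for which $\Delta$ and all eigenvalues of $Q$ lie in $[1/B,B]$. On this set $\|\beta\|$ and $\|\mu\|$ are bounded and $\sum\rho_j^2\le B$. Let $\Theta_B(b)$ be the subset on which $\|\beta\|_\infty\le b$.

Throughout, $L=\log(1/\epsilon)$, and $c,C$ denote positive constants that depend only on $B$ and may change from line to line. We take $0<\epsilon\le\epsilon_0$ for a sufficiently small $\epsilon_0(B)$. Our upper bounds require
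$$n\ge3,\qquad n\ge C_0\,\epsilon^{-2}d\log^2n,\tag{3}$$
for a sufficiently large $C_0(B)$.

Let $H_j(z)=\{\Phi(z-\mu_j)+\Phi(z+\mu_j)\}/2$, with density $h_j$. Then $F_j=H_j\circ g_j$ is the distribution function of $X_j$. The usual normal tail bounds give, for $0<u\le3/4$ and $z\ge0$,
$$h_j\{H_j^{-1}(u)\}\ge cu\{\log(1/u)\}^{1/2},\qquad H_j(-z)\ge ce^{-(z+1)^2/2}.\tag{4}$$

### 2.3. Relationship with earlier work on robustness

For normal classes, Croux et al. (2008) analysed the effect of contamination on the error rate through a second-order influence function. Chen et al. (2018) showed that a normal mean and covariance matrix can be estimated with error of order $\epsilon$, in Euclidean and operator norm, from order $d/\epsilon^2$ observations. Both results correspond to an excess of order $\epsilon^2$. Chen et al. also showed that coordinatewise medians lose a factor $d$ in squared error. That loss concerns the linear parameters; the loss in our Theorem 2 persists even if an oracle chooses them.

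We borrow several ideas. Making two models identical by contamination is the standard route to lower bounds; see Chen et al. (2018). Our procedure is of minimum distance type (Yatracos, 1985; Donoho & Liu, 1988), and Lemma A3 is an instance of the resilience argument of Zhu et al. (2022). Dependence between predictors is handled by inequalities of Chen et al. (2015) and Guo & Zhang (2022). We know of no earlier minimax result for transnormal classification under contamination.

## 3. THE LIMITS OF CLASSIFICATION ACCURACY

### 3.1. The minimax rate

The two parts of the following theorem are proved in Appendices 1 and 5.

**Theorem 1.** *Let $\epsilon\le\epsilon_0$.*

*(a) If $0<b\le1$ and $d\ge1+b^{-2}$, then, for every $n$,*
$$\mathcal R\{\Theta_B(b)\}\ge c(\epsilon^2+b^2\epsilon/L).$$

*(b) Under (3), the rule of §4, which requires only $\epsilon$ and $B$ to be specified, satisfies*
$$E\,\mathcal E(\hat\psi)\le C(\epsilon^2+\|\beta\|_\infty^2\,\epsilon/L)$$
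*for all $(\mu,Q)\in\Theta_B$, all $g$ and all $G$.*

In particular, under (3), $\mathcal R(\Theta_B)$ is of order $\epsilon/L$ for every $d\ge2$.

The second term has a simple explanation. Outliers can conceal a displacement of size $L^{-1/2}$ in a tail of probability $\epsilon$, and in predictor $j$ this can cost $\beta_j^2\epsilon/L$. An outlier can be extreme in every predictor, so one might expect these costs to add. Part (b) shows that the largest of them suffices.

### 3.2. Treating the predictors separately

Call a rule *separately transformed* if it has the form $\operatorname{sign}\{a_0+\sum a_j\hat g_j(x_j)\}$, where each real-valued function $\hat g_j$ depends only on the labels and the $j$th column of the training data. The coefficients may depend on all the data and even on $P$. Version TDA1 of Lin & Jeon's procedure has this form. It keeps the form if the trimming is changed or the final step is replaced by any robust linear classifier.

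**Theorem 2.** *Let $Q=I$ and $\mu_j=d^{-1/2}/2$ for all $j$. For every $\epsilon\le\epsilon_0$ there is a $d_0(\epsilon)$ such that, for $d\ge d_0(\epsilon)$ and every $n$, every separately transformed rule satisfies*
$$\sup_{g,G}E\,\mathcal E(\hat\psi)\ge c\,\epsilon/L .$$

The proof is in Appendix 2. Here $\|\beta\|_\infty^2=1/d$, so for large $d$, and under (3), Theorem 1(b) gives an excess of at most $C\epsilon^2$. The worst-case excess of every separately transformed rule can therefore be reduced by a factor of order at least $1/(\epsilon L)$.

### 3.3. Fixed means and correlations

To isolate the effect of the transformations at a given parameter value, suppose that $(\mu,Q)$ is known.

**Theorem 3.** *Fix $d$, $\mu\ne0$ and a positive definite $Q$, and put*
$$\kappa=\min\Big\{2,\ \min_{j:\beta_j\ne0}\frac1{1-\rho_j^2}\Big\},$$
*with $1/0=\infty$. As $\epsilon\to0$ with $n$ satisfying (3), $\mathcal R[\{(\mu,Q)\}]=\epsilon^{\kappa+o(1)}$.*

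The proof is in Appendix 3. The normal-theory exponent 2 survives exactly when every predictor in the Bayes rule explains at least half the within-class variance of the log odds.

## 4. THE CLASSIFICATION PROCEDURE

### 4.1. Notation

Split the sample into halves, and let $P_n$ be the empirical distribution of the predictors in the first half. Let $\mathcal M$ be the set of distributions of $X$ generated by $\Theta_B$ and all $g$.

Put $m=\lceil2\log_2(1/\epsilon)\rceil$. An *additive step function* is a sum $f=\sum f_j(x_j)$ in which each $f_j$ is a linear combination of a constant and at most $m$ indicators $1(x_j\le a)$. Let $\mathcal A$ be the class of sets $\{f>0\}$ for such $f$. It is closed under complements.

### 4.2. Estimation of the transformations

Define the set of plausible distributions by
$$\mathcal F=\big[M\in\mathcal M:\ \{(1-\epsilon)M(A)\}^{1/2}\le P_n(A)^{1/2}+\epsilon/4\ \text{ for all }A\in\mathcal A\big].\tag{5}$$
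Choose any $M'\in\mathcal F$, with marginal distribution functions $F_j'$.

Underestimating a tail probability is much more harmful than overestimating it, so we truncate the $F'_j$ at levels chosen from the data. A *tail* of predictor $j$ is a set $T=\{x_j\le a\}$ or $T=\{x_j>a\}$. Put $\bar M(T)=\sup_{M\in\mathcal F}M(T)$, and call $T$ *doubtful* if $\bar M(T)\ge\max\{16M'(T),\epsilon^2\}$. Let $\delta_j$ be the supremum of $\bar M(T)$ over the doubtful tails of predictor $j$, or zero if there are none. Let $\hat F_j$ be $F'_j$ truncated to $[\alpha_j,1-\alpha_j]$, where $\alpha_j=\delta_j+\epsilon^2$.

Define $\hat\mu_j$ by equating $\Phi(\hat\mu_j)$ to the proportion of the first half whose label equals the sign of $x_j$ minus its sample median. Let $\hat H_j$ be $H_j$ with $\hat\mu_j$ in place of $\mu_j$. Using mixture quantiles as in Lin & Jeon (2003, §3.4), set $\hat g_j=\hat H_j^{-1}\circ\hat F_j$.

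**Proposition 1.** *Under the conditions of Theorem 1(b), the following holds with probability at least $1-\epsilon^2$ over the training sample. The errors $e_j=\hat g_j(X_j)-Z_j$ at a future observation satisfy, for some $\zeta_j\ge0$,*
$$Ee_j^2\le C\epsilon^2+\zeta_j,\qquad \sum_{j=1}^d\zeta_j\le C\epsilon/L,\tag{6}$$
$$|e_j|\le C\min\{1+|Z_j|,\ \epsilon\exp(0.6Z_j^2)\}.\tag{7}$$

The proof is in Appendix 4. The point of (6) is that all $d$ transformations share a single error of order $\epsilon/L$.

### 4.3. Estimation of the discriminant function

Let $\hat\ell$ minimise, to within $\epsilon$ and over affine functions $\lambda$ of $\hat g(x)$,
$$\sup_A\big|\operatorname{ave}\big[\{y-\tanh(\lambda/2)\}1_A\big]\big|.\tag{8}$$
The average is over the second half of the sample, and $A$ ranges over the sets on which some affine function of $\hat g(x)$ is positive. The rule is $\hat\psi=\operatorname{sign}\hat\ell$. If any step is undefined we use a constant rule.

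The choice of $M'$ can be made measurably. Map each column to its ranks by a piecewise linear increasing bijection, which preserves $\mathcal M$ and $\mathcal A$, and fix one choice for each of the finitely many rank patterns.

## 5. EXAMPLES

*Example 1.* Take the seven-dimensional design of Lin & Jeon (2003, §4), with equal priors. The mean differences are $j/7$ and the variances are $v=(1,2,9/4,85/36,1,1,3)$. Direct calculation gives $\Delta^2=92/49$ and unstandardised coefficients proportional to $(0,-3,-5,9,9,10,-4)$. Thus $\rho_j^2=j^2/(92v_j)$, and the smallest value among predictors in the rule is $\rho_2^2=1/46$. By Theorem 3 the minimax excess is $\epsilon^{46/45+o(1)}$. In their simulations with clean data, estimating the transformations cost almost nothing. Under contamination it nearly halves the exponent.

*Example 2.* In the design of Theorem 2, $\rho_j^2=1/d$. For fixed $d\ge2$ the exponent is $d/(d-1)$, which decreases to one. Yet, under (3), Theorem 1(b) restores the order $\epsilon^2$ once $d\ge1/(\epsilon L)$. Sharing a fixed signal among more predictors first makes the problem harder and eventually makes it easier again.

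## 6. DISCUSSION

Theorem 1(a) also applies to Cases 2 and 3 of Lin & Jeon (2003), since these contain Case 1. Our upper bounds are confined to equal priors, a common covariance matrix and the sample sizes in (3). The procedure in §4 uses the fact that contamination only adds observations, and we make no claim when observations can also be deleted selectively.

That procedure shows what is statistically attainable, but we have no fast algorithm for it. By Theorem 2, a fast rule of the same accuracy cannot simply combine separately computed normal scores linearly.

## APPENDIX 1

### Proof of Theorem 1(a)

Let $P^0,P^1$ be two models at total variation distance at most $\epsilon$. The measure $(1-\epsilon)\max(P^0,P^1)$ has mass at most one. Completing it to a probability measure gives a contaminated version of both models.

Suppose that on a set $S$ the two log odds have opposite signs and moduli at least $a$, where $a\le C$. Suppose also that on $S$ the density of $X$ under $P^1$ is at least $c$ times that under $P^0$. At each point of $S$ any rule disagrees with one of the two Bayes rules. By (2), the minimax excess is then at least $ca\,P^0(S)$.

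We apply this twice. In both cases $(\mu,Q)$ is fixed and $P^0$ has $g(x)=x$.

First let $P^1$ have $g(x)=x+\epsilon Q\beta/\Delta$, a shift of Mahalanobis length $\epsilon$. Take $S=\{-2\epsilon\Delta/3<\beta^Tx<-\epsilon\Delta/3\}$. The density ratio depends only on $\beta^Tx$ and is bounded below on $S$. Hence
$$\mathcal R[\{(\mu,Q)\}]\ge c\epsilon^2.\tag{A1}$$

Next suppose that $\beta_j\ne0$ and $\rho_j^2\le1/2$. Put $t=H_j^{-1}(1-\epsilon)$, so that $t^2\sim2L$. Let $P^1$ differ from $P^0$ only in having
$$g_j(x_j)=\min\{x_j,(x_j+t)/2\}.\tag{A2}$$
The models agree on $\{x_j\le t\}$, so their distance is at most $\epsilon$. For $x_j>t$ their log odds differ by $D=\beta_j(x_j-t)/2$. Take
$$S=\{t+1/t<x_j<t+2/t,\quad 1/3<\beta^Tx/D<2/3,\quad |(Q^{-1}x)_j|\le Ct\}.$$
On $S$ the log odds have opposite signs and moduli at least $|\beta_j|/(6t)$. The density ratio is bounded below there, because (A2) moves $x_j$ by at most $1/t$ and $|(Q^{-1}x)_j|\le Ct$.

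By (1), the first two conditions defining $S$ have probability at least $c|\beta_j|t^{-2}\phi\{t(1-\rho_j^2)^{-1/2}\}$. Given such values of $(Z_j,\ell)$, the variable $(Q^{-1}Z)_j$ is normal with mean $O(t)$ and variance at most $B$. The third condition therefore has conditional probability at least $1/2$ if $C$ is large. Thus
$$\mathcal R[\{(\mu,Q)\}]\ge c\beta_j^2\,t^{-3}\phi\{t(1-\rho_j^2)^{-1/2}\}.\tag{A3}$$

Now put $k=\lceil b^{-2}\rceil\le d-1$. Let $Q_{12}=1/2$ be the only nonzero correlation, and take $\beta=k^{-1/2}(-1/2,1,\ldots,1,0,\ldots,0)^T$ with $k$ ones. Then $\Delta^2=1-1/(4k)$, the parameter lies in $\Theta_B(b)$, and $\mu_1=\rho_1=0$. Also $\beta_1^2\ge b^2/8$ and $\phi(t)/t\ge\epsilon$. The bound (A3) with $j=1$ is therefore at least $cb^2\epsilon/L$. Together with (A1), this proves the result. $\square$

## APPENDIX 2

### Proof of Theorem 2

Expectations over $Z$ in this appendix are taken under $N(0,I)$. Limits are as $d\to\infty$ with $\epsilon$ fixed. Put $\eta=c_1\epsilon/L$ for a small constant $c_1$. Call a function $w$ *nonlinear* if
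$$E\big[\{aw(Z_1)+a'-Z_1\}^2\,1(Z_1\notin U)\big]\ge\eta$$
for all real $a,a'$ and all sets $U$ with $\operatorname{pr}(Z_1\in U)\le\epsilon^2$. Every affine function of a nonlinear function is nonlinear.

*Step 1: Choice of the transformations.* Let $g^0$ be the identity on $R$ and let $g^1$ be the function in (A2). We claim that, for large $d$ and any function $W$, at least one of $W\circ(g^0)^{-1}$ and $W\circ(g^1)^{-1}$ is nonlinear.

Suppose not. The densities of $(g^0)^{-1}(Z_1)$ and $(g^1)^{-1}(Z_1)$ are comparable on $(-\infty,t+2/t]$. After removing a set of probability at most $C\epsilon^2$ from this interval, we therefore have affine functions $W_0,W_1$ of $W$ with $\|W_i-g^i\|\le C\eta^{1/2}$. The norm is the standard normal $L_2$ norm on the remaining set.

Since $W_0$ is not constant, we may write $W_1-W_0=aW_0+a'$. Both $g^i$ are the identity below $t$, so restriction to that region gives $|a|+|a'|\le C\eta^{1/2}$. Hence $\|g^0-g^1\|^2\le C\eta$. But the interval $(t+1/t,t+2/t)$ contributes at least $c\epsilon/L$ to this quantity, which is a contradiction for small $c_1$.

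As in Appendix 1, the two distributions of $(X_j,Y)$ generated by $g^0$ and $g^1$ can be contaminated to a common distribution. The two contaminating distributions necessarily give the same distribution to $Y$, and we use the same pair for every $j$. For any choices $g_j\in\{g^0,g^1\}$, join the corresponding contaminating distributions into one $G$ by making the predictors independent given $Y$.

The distribution of each $\hat g_j$ then does not depend on these choices. We can thus choose every $g_j$ so that $\hat g_j\circ g_j^{-1}$ is nonlinear with probability at least $1/2$.

*Step 2: Reduction to a correlation bound.* Here $\ell=d^{-1/2}\sum Z_j$. By (2) and the density given in §2.1, $\mathcal E(\psi)\ge c\{E|\ell|-E(\psi\ell)\}$, where $E|\ell|=(2/\pi)^{1/2}$.

Let $f=a_0+\sum f_j(Z_j)$ and $\psi=\operatorname{sign}f$, and let $\nu$ be the proportion of the $f_j$ that are nonlinear. Step 1 makes the expected value of $\nu$ over training samples at least $1/2$. It therefore suffices to prove, uniformly in $f$, that
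$$E(\psi\ell)\le(2/\pi)^{1/2}(1-\nu\eta)^{1/2}+o(1).\tag{A4}$$

*Step 3: Conditioning on the large terms.* We may assume that each $f_j(Z_j)$ has median zero. Put $K=d^{1/8}$, and let $\tau\ge0$ be the least number with $\sum\operatorname{pr}(|f_j|>\tau)\le K$. Let $U_j=\{|f_j|>\tau\}$ if this set has probability at most $1/K$, and let $U_j=R$ otherwise. Then $\sum\operatorname{pr}(U_j)\le2K^2$.

Let $\mathcal H$ be generated by $J=\{j:Z_j\in U_j\}$ and $(Z_j)_{j\in J}$. By Hölder's inequality,
$$E|E(\ell\mid\mathcal H)|\le Cd^{-1/2}\sum\operatorname{pr}(U_j)^{3/4}\le Cd^{-1/4}K^{3/2}\to0 .$$
We may therefore replace $\ell$ in (A4) by $V=\ell-E(\ell\mid\mathcal H)$.

Given $\mathcal H$, the $Z_j$ with $j\notin J$ are independent, have variances $1+o(1)$ and bounded third absolute moments, and satisfy $|f_j|\le\tau$. Put $S=f-E(f\mid\mathcal H)$ and $v=\operatorname{var}(S\mid\mathcal H)$. If $f_j$ is nonlinear and $1/K\le\epsilon^2$, the conditional regression of $Z_j$ on $f_j$ has residual variance at least $\eta$. The Cauchy–Schwarz inequality gives
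$$\operatorname{cov}(S,V\mid\mathcal H)^2\le v\{1-\nu\eta+o(1)\}.\tag{A5}$$

*Step 4: The two cases.* On the event $v>K^{1/2}\tau^2$, the summands of $v^{-1/2}S$ are bounded by $2K^{-1/4}$. Lyapunov's theorem shows that $(v^{-1/2}S,V)$ is conditionally asymptotically normal, uniformly on this event. For a centred normal pair $(N_1,N_2)$ with $\operatorname{var}N_1=1$, and any $a$,
$$E\{N_2\operatorname{sign}(N_1+a)\}\le(2/\pi)^{1/2}|\operatorname{cov}(N_1,N_2)|.$$
Since $V$ has bounded conditional variance, (A5) bounds $E(\psi V\mid\mathcal H)$ by the right-hand side of (A4).

On the event $v\le K^{1/2}\tau^2$, we show that $\psi$ equals $\psi_0=\operatorname{sign}E(f\mid\mathcal H)$ outside a set of probability $o(1)$. Since $E(\psi_0V\mid\mathcal H)=0$, this will finish the proof. If $\tau=0$ then $S=0$ and the assertion is immediate. Otherwise $\psi\ne\psi_0$ implies $|f|\le|S|$, and Chebyshev's inequality gives $\operatorname{pr}(|S|>K^{1/3}\tau\mid\mathcal H)\le K^{-1/6}$.

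Let $q_j$ be the largest probability that $f_j$ gives to an interval of length $\tau/2$. Since $f_j$ has median zero, $1-q_j\ge\operatorname{pr}(|f_j|>\tau/2)/2$. The minimality of $\tau$ then gives $\sum(1-q_j)\ge K/2$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that a sum of independent variables gives any interval of that length probability at most $C\{\sum(1-q_j)\}^{-1/2}$. Hence $\operatorname{pr}(|f|\le K^{1/3}\tau)\le CK^{-1/6}\to0$. $\square$

## APPENDIX 3

### Proof of Theorem 3

Constants here may depend on $(d,\mu,Q)$. The lower bound follows from (A1) and (A3).

For the upper bound, let $F_{nj}$ be the empirical distribution function of column $j$. By the Dvoretzky–Kiefer–Wolfowitz inequality and (3), $\max_j\|F_{nj}-F_j\|_\infty\le2\epsilon$ with probability at least $1-\epsilon^2$. On this event $z=g(x)$ lies in the box
$$\{w:\ |H_j(w_j)-F_{nj}(x_j)|\le2\epsilon\ \text{ for all }j\}.$$
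Let $\hat z$ minimise $w^TQ^{-1}w$ over the box, and classify by the sign of $\beta^T\hat z$.

Suppose that this disagrees with the Bayes rule. Then the segment from $\hat z$ to $z$ contains a point $z^*$ with $\beta^Tz^*=0$. Write $z_j^*=z_j^*-\rho_j\beta^Tz^*/\Delta$. The Cauchy–Schwarz inequality and convexity give, whenever $\beta_j\ne0$,
$$(z_j^*)^2\le(1-\rho_j^2)\,z^{*T}Q^{-1}z^*\le\kappa^{-1}z^TQ^{-1}z .$$

Put $p=\min_{j:\beta_j\ne0}H_j(-|z_j|)$. If $p\le8\epsilon$, then $H_j(-|z_j^*|)\le12\epsilon$ for the minimising $j$. By (4), $z^TQ^{-1}z\ge\{2\kappa-o(1)\}L$. The noncentral chi-squared tail gives this event probability at most $\epsilon^{\kappa-o(1)}$.

Otherwise $q<p\le2q$ for one of $O(L)$ dyadic multiples $q$ of $8\epsilon$. By (4), $|\hat z_j-z_j|\le C\epsilon/q$ whenever $\beta_j\ne0$. Disagreement therefore requires $|\ell|\le C\epsilon/q$. By (1) and (4), for bounded $s$,
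$$\operatorname{pr}(p\le2q\mid\ell=s)\le Cq^\kappa\exp(CL^{1/2}).$$
The contribution to (2) is thus at most $(\epsilon/q)^2q^\kappa\epsilon^{-o(1)}\le\epsilon^{\kappa-o(1)}$, because $\kappa\le2$. Summing over $q$ completes the proof. $\square$

## APPENDIX 4

### Proof of Proposition 1

Let $V$ be a normal vector whose correlation matrix has largest eigenvalue at most $B'$. Theorem 1 of Chen et al. (2015) gives, for nonnegative functions $u_j$,
$$E\prod u_j(V_j)\le\prod\{Eu_j(V_j)^{B'}\}^{1/B'}.\tag{A6}$$

**Lemma A1.** *Let $S=\sum f_j(V_j)$, where $Ef_j=0$, $|f_j|\le a$ and $\sum Ef_j^2\le v$. Then, for $x>0$,*
$$\operatorname{pr}(|S|\ge x)\le2\{ev/(ax)\}^{x/(B'a)}.$$
*If $a=1$ and $v,B'\le C$, then $ES^4\le Cv$.*

*Proof.* For $\theta>0$, (A6) and expansion of the exponential give
$$Ee^{\pm\theta S}\le\exp\{v(e^{B'\theta a}-1)/(B'a^2)\}.$$
For the first claim take $e^{B'\theta a}=1+ax/v$. For the second take $\theta=1$ and use $S^4\le24(\cosh S-1)$. $\square$

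**Lemma A2.** *Under every $M\in\mathcal M$, square-integrable functions $f_j(X_j)$ satisfy*
$$c\sum\operatorname{var}f_j\le\operatorname{var}\sum f_j\le C\sum\operatorname{var}f_j .$$

*Proof.* Within a class the inequalities hold with constants $1/B$ and $B$ (Guo & Zhang, 2022). Indeed, Hermite expansion expresses the variance through the entrywise powers of $Q$, whose eigenvalues lie in $[1/B,B]$ by Schur's product theorem.

The between-class variance of a function $f$ is $\{E(Yf)\}^2$. We have $\{E(Yf_j)\}^2\le\tau_j\operatorname{var}f_j$, where $\tau_j=E\tanh^2(\mu_jZ_j)$. The upper bound follows from $\sum\tau_j\le C$ and the Cauchy–Schwarz inequality. The lower bound follows from $\tau_j\le1-c$. $\square$

Squaring (5), and also applying it to complements, shows that for $M\in\mathcal F$ and $A\in\mathcal A$,
$$|M(A)-P_n(A)|\le2\epsilon,\qquad M(A)\le4P_n(A)+\epsilon^2/4.\tag{A7}$$

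**Lemma A3.** *Let $q\in\{2,4\}$. If an additive step function has $q$th central moment at most $\sigma^q$ under two members of $\mathcal F$, then its two means differ by at most $C\sigma\epsilon^{1-1/q}$.*

*Proof.* By (A7), its two distribution functions differ by at most $4\epsilon$. Chebyshev's inequality then shows that the means differ by at most $4\sigma$. At distance $x$ from the first mean, the distribution functions therefore differ by at most $\min\{4\epsilon,C(\sigma/x)^q\}$. Integrate this bound. $\square$

**Lemma A4.** *If $\mathcal F$ is nonempty, then $\max\delta_j\le5\epsilon$ and $\sum\delta_j\le C\epsilon$.*

*Proof.* A doubtful tail has $\bar M(T)\le M'(T)+4\epsilon\le\bar M(T)/16+4\epsilon$, which gives the first claim.

Put $k=\lceil3B\rceil$ and suppose that $\sum\delta_j>32k\epsilon$. We can then select doubtful tails $T_j$ of distinct predictors such that $q_j=\bar M(T_j)$ satisfies
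$$32k\epsilon<\sum q_j\le(32k+5)\epsilon .$$
Let $N=\sum1_{T_j}$. For any $M\in\mathcal F$, apply (A6) within each class to obtain $E_M(\epsilon^{-N/B})\le C$. Hence $M(N\ge k)\le C\epsilon^3\le\epsilon^2/4$.

The set $T_j\cap\{N<k\}=\{k1_{T_j}-N>0\}$ belongs to $\mathcal A$. By (A7), $M(T_j)\le4P_n(T_j,N<k)+\epsilon^2/2$. Taking the supremum over $M$ and using $q_j\ge\epsilon^2$ gives $q_j\le8P_n(T_j,N<k)$. Therefore
$$\sum q_j\le8\sum_{i=1}^kP_n(N\ge i)\le8\sum M'(T_j)+16k\epsilon\le\tfrac12\sum q_j+16k\epsilon,$$
which is a contradiction. $\square$

We now prove the proposition.

*Step 1: Sampling error.* For a sample of size $n'$ from a distribution $\Pi$, the Vapnik–Chervonenkis inequality (Anthony & Shawe-Taylor, 1993) states that
$$\operatorname{pr}\big\{\Pi(A)-\Pi_{n'}(A)>\gamma\,\Pi(A)^{1/2}\text{ for some }A\big\}\le4s(2n')e^{-n'\gamma^2/4},$$
where $s$ is the shatter coefficient of the class of sets. For $\mathcal A$, choosing first the jump positions and then a half-space gives $s(n')\le(n'+1)^{2dm+1}$. Take $\gamma=\epsilon/4$. By (3), the true distribution of $X$ belongs to $\mathcal F$ except with probability at most $\epsilon^2/2$.

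Except with probability at most $\epsilon^2/2$, the empirical probabilities of all the sets $\{x_j\le a,\ y=\pm1\}$ are likewise within $2\epsilon$ of their probabilities under $P$. Since $\operatorname{pr}(YZ_j>0)=\Phi(\mu_j)$, this gives
$$\|\hat H_j^{-1}-H_j^{-1}\|_\infty\le|\hat\mu_j-\mu_j|\le C\epsilon .$$
Assume from now on that both events hold.

*Step 2: A pointwise bound.* By symmetry it suffices to consider $p=F_j(x_j)\le1/2$. Put $u_j(p)=|F_j'(x_j)-p|\le4\epsilon$. The definition of $\delta_j$ gives $p\le\max\{16F_j'(x_j),\epsilon^2,\delta_j\}$, so $\hat F_j(x_j)\ge p/16$. Also $|\hat F_j(x_j)-p|\le\alpha_j+u_j(p)$. Integrating the reciprocal of the first bound in (4), we obtain
$$|e_j|\le C\epsilon+C\frac{|\log\{\hat F_j(x_j)/p\}|}{\{\log(1/p)\}^{1/2}}\le C\epsilon+C\frac{\log(1+\alpha_j/p)+\log\{1+u_j(p)/p\}}{\{\log(1/p)\}^{1/2}}.\tag{A8}$$
With the second bound in (4), this proves (7).

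To prove (6), square (A8) and integrate over $p$. Splitting the integral at $p=\epsilon^{1/2}$ shows that the term in $\alpha_j$ contributes at most $C\alpha_j/L$. This has the required form by Lemma A4. The term in $u_j$ contributes at most $C\epsilon^3L$ on $p\le\epsilon^3$. It remains to show that its contribution on $[\epsilon^3,1/2]$, summed over $j$, is at most $C\epsilon/L$.

*Step 3: The range $\epsilon\le p\le1/2$.* Let $f=\sum v_j1\{F_j(x_j)\le p\}$ with $\|v\|=1$. Each event here has probability at most $5p$ under both $P$ and $M'$. Apply Lemma A1 within classes and Lemma A2 to the difference of the class means. The fourth central moment of $f$ is then at most $Cp$ under both distributions.

Lemma A3, maximised over $v$, gives $\sum u_j(p)^2\le C\epsilon^{3/2}p^{1/2}$. The total contribution of this range is therefore at most
$$C\int_\epsilon^{1/2}\frac{(\epsilon/p)^{3/2}}{\log(1/p)}\,dp\le C\epsilon/L .$$

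*Step 4: The range $\epsilon^3\le p\le\epsilon$.* Fix $\theta\in(1/2,1]$. Put $p_i=\theta\epsilon2^{-i}$ for $0\le i<m$, and $p_m=0$. Let $\pi_i$ and $\pi'_{ji}$ be the probabilities of the cell $\{p_{i+1}<F_j\le p_i\}$ under $P$ and $M'$, and set
$$\eta_j=\sum_{i<m}(\pi'_{ji}-\pi_i)^2/(\pi'_{ji}+\pi_i).$$
Let $f_j$ equal $(\pi'_{ji}-\pi_i)/(\pi'_{ji}+\pi_i)$ on cell $i$ and vanish elsewhere. The two means of $\sum f_j$ differ by $\sum\eta_j$, and by Lemma A2 both variances are at most $C\sum\eta_j$. Lemma A3 therefore gives $\sum\eta_j\le C\epsilon$.

The cells with $\pi'_{ji}>2\pi_i$ have total excess probability at most $3\eta_j$. Let $w_i=|\pi'_{ji}-\pi_i|$ for the other cells and $w_i=0$ for these. Then $\sum w_i^2/p_i\le3\eta_j$ and $u_j(p_i)\le3\eta_j+\sum_{l\ge i}w_l$.

The $p_i$ decrease geometrically, so Young's convolution inequality gives $\sum_i(\sum_{l\ge i}w_l)^2/p_i\le C\eta_j$. For the same reason, $\sum_ip_i\log^2(1+a/p_i)\le Ca$ for every $a\ge0$. Hence
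$$\sum_j\sum_{i<m}p_i\log^2\{1+u_j(p_i)/p_i\}\le C\sum\eta_j\le C\epsilon .$$
Integration with respect to $d\theta/\theta$ yields
$$\sum_j\int_{\epsilon^3}^\epsilon\log^2\{1+u_j(p)/p\}\,dp\le C\epsilon .$$
Since $\log(1/p)\ge L$ in this range, (6) follows. $\square$

## APPENDIX 5

### Proof of Theorem 1(b)

Put $r=\epsilon^2+\|\beta\|_\infty^2\epsilon/L$. Events of probability $O(\epsilon^2)$ may be discarded, so we condition on a first half-sample satisfying (6) and (7).

*Step 1: Estimation of the log odds.* Let $\ell^\circ=\beta^T\hat g(X)-E(\beta^Te)$. By Lemma A2 and (6),
$$E(\ell^\circ-\ell)^2\le C\sum\beta_j^2Ee_j^2\le Cr.$$

We have $\tanh(\lambda/2)=-1+\int_{-1}^11\{\tanh(\lambda/2)>u\}\,du$. The sampling error in (8) is thus controlled by that of intersections of two half-spaces in $\hat g$, within each label. By the Vapnik–Chervonenkis inequality and (3), with probability at least $1-\epsilon^2$ the criterion (8) is uniformly within $C\epsilon$ of
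$$\sup_A\big|E[\{\tanh(\ell/2)-\tanh(\lambda/2)\}1_A]\big| .$$
This bound includes the effect of contamination. The last display is at most $Cr^{1/2}$ at $\lambda=\ell^\circ$, and hence also at $\lambda=\hat\ell$. Taking $A=\{\hat\ell>\ell^\circ\}$ and $A=\{\hat\ell<\ell^\circ\}$ gives
$$E|\tanh(\hat\ell/2)-\tanh(\ell^\circ/2)|\le Cr^{1/2}.\tag{A9}$$

Write $\Lambda=\hat\ell-\ell^\circ=v_0+v^T\hat g(X)$. By (6), $\operatorname{var}\hat g_j\ge1/2$, so Lemma A2 gives $E\Lambda^2\ge c\|v\|^2$. By (7) and (A6), $\Lambda$ is sub-Gaussian about its mean within each class, with scale $C\|v\|$. Hence $E\Lambda^4\le C(E\Lambda^2)^2$.

The Paley–Zygmund inequality, together with $E(\ell^\circ)^2\le C$, shows that with probability at least $c$ both $\Lambda^2\ge E\Lambda^2/2$ and $|\ell^\circ|\le C$. The left-hand side of (A9) is therefore at least $c\min\{1,(E\Lambda^2)^{1/2}\}$. Since $r$ is small, $E\Lambda^2\le Cr$ and $\|v\|^2\le Cr$.

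We may now write $f=\hat\ell-\ell=f_0+\sum f_j(Z_j)$, with $f_0$ constant and $Ef_j=0$. Lemma A2, (6) and (7) give
$$f_0^2+\sum Ef_j^2\le Cr,\qquad |f_j(z)|\le Cr^{1/2}\exp(0.6z^2).\tag{A10}$$

*Step 2: The excess misclassification rate.* Disagreement with the Bayes rule requires $|f|\ge|\ell|$. The region $|\ell|>\Delta^2/2$ contributes at most $Cr$ to (2), by Chebyshev's inequality. So does the region $|\ell|<C_1r^{1/2}$, for any constant $C_1$, because $\ell$ has a bounded density. Let $C_1r^{1/2}\le|s|\le\Delta^2/2$, and write $\operatorname{pr}_s$ and $E_s$ for the conditional distribution (1). Under it, $|E_sZ_j|\le|\mu_j|$.

At most $2B$ indices have $\rho_j^2>7/8$. For these, $Z_j$ has conditional variance below $1/8$, so (A10) gives $E_sf_j^4\le Cr^2$. Their sum has modulus at least $|s|/3$ with conditional probability at most $Cr^2/s^4$.

For the remaining indices, the conditional correlation matrix has largest eigenvalue at most $8B$. Let $\tilde h_j$ be the conditional density of $Z_j$. Since $h_j(z)=\phi(z)e^{-\mu_j^2/2}\cosh(\mu_jz)$, direct calculation gives
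$$\tilde h_j\le Ch_j,\qquad \int \tilde h_j^2/h_j\le e^{3\mu_j^2/2}(1-\rho_j^4)^{-1/2}\le1+C\rho_j^2 .$$
With sums now taken over these indices, it follows that
$$\sum E_sf_j^2\le Cr,\qquad \sum|E_sf_j|\le C\sum|\rho_j|(Ef_j^2)^{1/2}\le Cr^{1/2}.$$

Put $k=96B$ and $\bar f_j=f_j1(|f_j|\le|s|/k)$. If $C_1$ is large, then
$$|f_0|+\sum|E_s\bar f_j|\le Cr^{1/2}+Cr/|s|\le|s|/3 .$$
Apply Lemma A1 to the centred sum of the $\bar f_j$, with $B'=8B$, $a=2|s|/k$ and $x=|s|/3$. The exponent in that lemma is then 2. Combining the bounds,
$$\operatorname{pr}_s(|f|\ge|s|)\le Cr^2/s^4+C\sum\operatorname{pr}(|f_j|>|s|/k).$$
Multiply by $|s|$ and integrate over the stated range of $s$. The result is at most $Cr+C\sum Ef_j^2\le Cr$, and so $\mathcal E(\hat\psi)\le Cr$. $\square$

When $g$ is known, the same argument with $\hat g=g$ gives an excess of at most $C\epsilon^2$.
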